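\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}

\title{Recurrence with quadratic level mappings is PSPACE-complete\\ for monadic CLP($\N$)\\[4pt] {\large\em Technical note}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider logic programs with linear constraints over the natural numbers, and level mappings given by real polynomials of degree at most $d$. For every fixed $d\geq 2$, we show that deciding whether such a level mapping proves termination is PSPACE-complete when all predicates are unary. When the arity is unrestricted, the problem is PSPACE-hard already for one binary rule.
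\end{abstract}

\noindent{\bf Keywords:} constraint logic programming -- termination -- level mappings -- complexity

\section{Introduction}

Automatic termination proofs for constraint logic programs (CLP) usually exhibit a level mapping, that is, a non-negative quantity which decreases at every call. Mesnard and Serebrenik (2008) showed that, for linear constraints over $\Q$ or $\R$, the existence of an affine level mapping can be decided in polynomial time. They mention two directions in which one would like to go further. One is the domain $\N$, where their procedure is sound but incomplete. The other is polynomial level mappings of a given degree, whose complexity they leave open over the reals.

The first direction alone has a moderate price: for integer loops, the affine problem is coNP-complete (Ben-Amram and Genaim 2014). In this paper we take both directions at once. For linear constraints over $\N$ and every fixed degree $d\geq 2$, we prove the following.
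\begin{itemize}
\item The problem is PSPACE-hard for \emph{monadic} programs, i.e., programs whose predicates are all unary. It is enough to have rules $p(i)\leftarrow q(j)$ with constants $i,j\leq d+1$ and rules $p(x)\leftarrow q(0)$ (Theorem~\ref{thm:monadic}).
\item It is PSPACE-hard for one binary rule of unrestricted arity, hence for single-path linear-constraint loops over the integers (Theorem~\ref{thm:onerule}).
\item For monadic programs it is decidable in polynomial space, so the first bound is tight (Theorem~\ref{thm:upper}).
\end{itemize}
The hardness does not come from the behaviour of the programs: in our instances every chain of calls has length at most four. Nor does it come from verification, since for our monadic instances a given level mapping with rational coefficients can be checked in polynomial time. The computation takes place in the coefficients of the level mapping, although these range over a convex set.

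Section~\ref{sec:prelim} fixes the terminology, and Section~\ref{sec:main} contains the results and their proofs. We discuss earlier work in Section~\ref{sec:related} and then conclude.

\section{Preliminaries}
\label{sec:prelim}

We follow the setting of Mesnard and Serebrenik (2008). A \emph{constraint} is a conjunction of linear equations and non-strict inequalities with integer coefficients, in which some variables may be existentially quantified. Variables range over $\N=\{0,1,\ldots\}$, and coefficients are written in binary. A CLP($\N$) \emph{program} is a finite set of rules
\[ p(\tilde x)\leftarrow c,\ q_1(\tilde y_1),\ldots,q_n(\tilde y_n) \]
where $c$ is a constraint. A rule is \emph{binary} if $n\leq 1$. Its \emph{ground instances} are obtained by substituting a solution of $c$ and deleting $c$. We write constants inside atoms as an abbreviation, so $p(x)\leftarrow q(0)$ stands for $p(x)\leftarrow y=0,q(y)$.

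\begin{definition}
A \emph{level mapping} $|\cdot|$ assigns a real number to each ground atom. A program is \emph{recurrent} with respect to it if $|A|\geq|B_i|+1$ and $|B_i|\geq 0$ for every ground instance $A\leftarrow B_1,\ldots,B_n$ and every $i$.
\end{definition}

Recurrent programs terminate on ground queries under every selection rule (Bezem 1993; Mesnard and Serebrenik 2008). A \emph{call chain} of length $l$ is a sequence of ground atoms $A_0,\ldots,A_l$ such that each $A_{i+1}$ occurs in the body of a ground instance with head $A_i$. A program whose call chains have bounded length is clearly recurrent.

The lower bounds start from the PSPACE-complete problem of evaluating a quantified Boolean formula with a 3-CNF matrix (Stockmeyer and Meyer 1973). The upper bound uses the following results.

\begin{description}
\item[Helly's theorem.] Consider a family of convex subsets of $\R^m$ which is finite, or whose members are all compact. If every $m+1$ members, not necessarily distinct, have a common point, then all members do.

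\item[Quantifier elimination] (Renegar 1992, Theorems 1.1 and 1.2). Consider a prenex formula over the reals with a bounded number of quantifier alternations and at most one free variable. Let $s$ bound the number of variables, the number and degrees of the polynomials, and the size of the Boolean structure. Let the coefficients be integers of at most $L$ bits. An equivalent quantifier-free formula can be computed in parallel time $(s+\log L)^{O(1)}$ with $L^{O(1)}2^{s^{O(1)}}$ processors. Its polynomials have number and degree $2^{s^{O(1)}}$, and their coefficients have $L\cdot 2^{s^{O(1)}}$ bits.

\item[Root approximation] (Neff 1994). The roots of a non-zero integer polynomial of degree $D$ with $L$-bit coefficients can be approximated within $1/2$ in parallel time $\log^{O(1)}(D+L)$ with $(D+L)^{O(1)}$ processors.

\item[Parallel time and space] (Borodin 1977; Fortune and Wyllie 1978). Given read access to the input, any output bit of such a parallel computation can be found in space polynomial in the parallel time and in the logarithm of the number of processors.
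\end{description}

\section{$d$-recurrent programs}
\label{sec:main}

\begin{definition}
A level mapping has \emph{degree $d$} if for every predicate $p$ there is a real polynomial $f_p$ of total degree at most $d$ with $|p(\tilde e)|=f_p(\tilde e)$ for all $\tilde e$. A program is \emph{$d$-recurrent} if it is recurrent with respect to some level mapping of degree $d$.
\end{definition}

Thus $1$-recurrence is the alm-recurrence of Mesnard and Serebrenik. From now on $d\geq2$ is fixed.

\begin{example}
\label{ex:first}
The program
\[ p(0)\leftarrow p(1). \qquad\qquad p(x)\leftarrow x\geq 2,\ p(1). \]
is not $1$-recurrent, but it is $2$-recurrent with $|p(x)|=(x-1)^2$. After adding $p(2)\leftarrow p(3)$ it still terminates but is no longer $2$-recurrent. Indeed, the rules then imply $f_p(0)+3f_p(2)>3f_p(1)+f_p(3)$, whereas the two sides are equal for every quadratic polynomial.
\end{example}

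\subsection{Lower bounds}

We first show that the positivity of quadratic polynomials on $\N$ can express integer division. For a triple $(M,x,w)\in\R^3$ define the polynomial
\[ Q_{M,x,w}(t)=t(t+1)M-(2t+1)x+w, \]
and let $K$ be the closed convex cone of triples for which it is non-negative on $\N$. For $M>0$, membership in $K$ means $w\geq\Phi(M,x)$, where
\[ \Phi(M,x)=\max_{t\in\N}\ \big[(2t+1)x-t(t+1)M\big]. \]
On $M>0$ the function $\Phi$ is finite and convex, hence continuous. The term of index $t$ exceeds the preceding one by $2(x-tM)$, so the maximum is attained at $t$ whenever $tM\leq x\leq(t+1)M$. Hence, for integers $M\geq1$ and $x\geq0$,
\begin{equation}
\label{eq:phi}
0\leq\Phi(M,x)\leq\Phi(1,x)=x^2,\qquad \Phi(M,x+1)-\Phi(M,x)=2\lfloor x/M\rfloor+1 .
\end{equation}

A \emph{circuit} is a sequence of gates $v_i=\Phi(\alpha_i,\beta_i)$, $1\leq i\leq n$, where $\alpha_i$ and $\beta_i$ are rational affine forms in $v_1,\ldots,v_{i-1}$. We write $\bar v_i,\bar\alpha_i,\bar\beta_i$ for the values obtained by evaluating the gates in order. We only consider circuits in which $\bar\alpha_i\geq1$ and $\bar\beta_i\geq0$ are integers, so that $\bar v_i\in\N$.

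The next lemma is a form of the known fact that multiplication and integer division at unit cost capture PSPACE (Bertoni et al.\ 1985). We include a proof.

\begin{lemma}
\label{lem:circuit}
From a quantified Boolean formula one can construct in polynomial time a circuit such that $\bar v_n=0$ if and only if the formula is false.
\end{lemma}

\begin{proof}
Represent natural numbers by affine forms in the gates. Sums and non-negative differences need no gate. By (\ref{eq:phi}) and $2xy=(x+y)^2-x^2-y^2$, a product, quotient or remainder needs a constant number of gates. The coefficients remain half-integers and gain $O(1)$ bits per operation. So it suffices to evaluate the formula by polynomially many such operations.

Let the formula have variables $x_1,\ldots,x_k$, quantified in this order, and $m\geq1$ clauses. Replace the literals $x_i$ and $\neg x_i$ by $x_i$ and $(x_i-1)^2$, disjunction by sum, and conjunction by product. This turns the matrix into a polynomial $F_k$. Let $F_{j-1}$ be the sum or the product of $F_j(x_1,\ldots,x_{j-1},0)$ and $F_j(x_1,\ldots,x_{j-1},1)$, according as $x_j$ is existential or universal. Each $F_j$ has integer coefficients and is non-negative on $\N^j$. The constant $F_0$ is zero exactly when the formula is false.

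On arguments in $\{0,\ldots,Y\}$, where $Y\geq1$, we have $F_k\leq(2Y)^{2m}$. Each quantifier at most squares this bound, so every $F_j$ is at most $H(Y)=(2Y)^{2^{m+k}}$ there. Put
\[ X_0=1,\qquad X_j=H(X_{j-1})+2,\qquad N_j=F_j(X_1,\ldots,X_j). \]
The $X_j$ are computed by repeated squaring, and $N_k$ directly from the matrix. For $b\in\{0,1\}$, the number $F_j(X_1,\ldots,X_{j-1},b)$ is congruent to $N_j$ modulo $X_j-b$ and lies in $[0,X_j-b)$. It therefore equals $N_j \bmod (X_j-b)$. Thus $N_{j-1}$ is obtained from $N_j$ by a constant number of operations. We end with the gate $v_n=\Phi(1,N_0)$.
\end{proof}

If each gate is relaxed to $(\alpha_i,\beta_i,v_i)\in K$, then overestimating one gate may allow a later one to be underestimated. We add gates that penalise this. Let $\kappa\geq5$ be an integer of polynomial size which bounds, for each $\alpha_i$ and $\beta_i$, the sum of the absolute values of its coefficients, constant term included. Let $e_0$ be the constant $\kappa^8$, and append the gates
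\[ e_i=\Phi(1,\ e_{i-1}+v_i),\qquad 1\leq i\leq n. \]
Put $u=(v_1,\ldots,v_n,e_1,\ldots,e_n)$, and let $\bar u$ be the vector of true values. Each of the $2n$ gates gives a triple (first argument, second argument, result) that is affine in $u$. We write the list of these triples as $Gu+b\in(\R^3)^{2n}$.

\begin{lemma}
\label{lem:penalty}
If $u\in\R^{2n}$ and $Gu+b\in K^{2n}$, then $e_n-\bar e_n\geq|v_n-\bar v_n|$. Moreover, $e_n>\bar e_n$ unless $u=\bar u$.
\end{lemma}

\begin{proof}
Let $\Lambda_i=\kappa^{2^{i+1}}$, so that $\Lambda_i=\Lambda_{i-1}^2$ and $e_0=\Lambda_2$. Induction using (\ref{eq:phi}) gives
\[ \bar\beta_i\leq\Lambda_{i-1}/\kappa,\qquad \bar v_i\leq\Lambda_i/\kappa^2,\qquad \bar e_i\geq\Lambda_{i+2}. \]
Write $\Delta v_i=v_i-\bar v_i$, $\Delta e_i=e_i-\bar e_i$ and $D_i=\sum_{j\leq i}|\Delta v_j|$.

For $t=\lfloor\bar\beta_i/\bar\alpha_i\rfloor$, the inequality $v_i\geq(2t+1)\beta_i-t(t+1)\alpha_i$ holds at $u$ and is tight at $\bar u$. Since $t\leq\Lambda_{i-1}/\kappa$ and $\kappa\geq5$,
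\[ \Delta v_i\geq-\kappa(t^2+3t+1)D_{i-1}\geq-\Lambda_iD_{i-1}, \]
and hence $|\Delta v_i|\leq\Delta v_i+2\Lambda_iD_{i-1}$. The same argument for the gate $e_i$, with $t$ equal to $s_i=\bar e_{i-1}+\bar v_i\geq\Lambda_{i+1}$, gives
\begin{equation}
\label{eq:step}
\Delta e_i\geq(2s_i+1)(\Delta e_{i-1}+\Delta v_i).
\end{equation}
We claim that $\Delta e_i\geq(2\Lambda_{i+1}+1)D_i$. For $i=0$ both sides vanish. If the claim holds for $i-1$, then $\Delta e_{i-1}+\Delta v_i\geq D_{i-1}+|\Delta v_i|=D_i$, and (\ref{eq:step}) yields the claim for $i$. In particular $\Delta e_n\geq D_n\geq|\Delta v_n|$.

If $\Delta e_n\leq0$, then all $\Delta v_i$ vanish, and (\ref{eq:step}) gives $0=\Delta e_0\leq\Delta e_1\leq\cdots\leq\Delta e_n\leq0$. So $u=\bar u$.
\end{proof}

Rules impose strict inequalities between levels, so we need a hard problem in which all inequalities are strict. For $q(t)=q_0+q_1t+q_2t^2$, write $q\succ0$ if $q_2>0$ and $q(t)>0$ for all $t\in\N$. A \emph{quadratic system} is a finite set of conditions $\ell>0$ and $q\succ0$, where each $\ell$ and each coefficient of each $q$ is a homogeneous rational linear form in some real unknowns.

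\begin{lemma}
\label{lem:quadratic}
Solvability of quadratic systems is PSPACE-hard.
\end{lemma}

\begin{proof}
Take a circuit extended as above, and let $\eta$ be the vector with $\eta\cdot u=e_n$. The unknowns are $h\in\R$, $u\in\R^{2n}$ and $y=(y_1,\ldots,y_{2n})\in(\R^3)^{2n}$. We read $y_j$ as the polynomial $y_j\cdot(1,t,t^2)$. The conditions are:
\begin{enumerate}
\item[(a)] $h>0$, and $Q_\tau\succ0$ for each triple $\tau$ of $Gu+hb$;
\item[(b)] $G^Ty=h\eta$, and $y_j\succ0$ for each $j$;
\item[(c)] $e_n+v_n<h-b\cdot y$.
\end{enumerate}
Gaussian elimination removes the equations and leaves a quadratic system of polynomial size. By Lemma~\ref{lem:circuit} and the closure of PSPACE under complement, it suffices to show that (a)--(c) are solvable if and only if $\bar v_n=0$. By homogeneity we may look for solutions with $h=1$.

Suppose there is a solution. Every triple of $G\bar u+b$ has the form $(M,x,\Phi(M,x))$ with $x=tM+r$, $t\in\N$ and $0\leq r<M$. Such a triple equals
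\[ (M-r)\,(1,t,t^2)+r\,(1,t+1,(t+1)^2). \]
So (b) gives $0\leq y\cdot(G\bar u+b)=\bar e_n+b\cdot y$. Together with Lemma~\ref{lem:penalty} and (c), this yields $\bar e_n+\bar v_n\leq e_n+v_n<1+\bar e_n$. Hence $\bar v_n=0$.

Conversely, suppose $\bar v_n=0$. Evaluate the $2n$ gates in order, adding $\varepsilon>0$ to each result. For small $\varepsilon$, continuity shows that all first arguments stay positive, and that the resulting $u$ satisfies (a) and $e_n+v_n<\bar e_n+\frac12$. It remains to find $y$ satisfying (b) with $-b\cdot y>\rho$, where $\rho=\bar e_n-\frac12$.

Let $\mathcal M$ be the closed convex cone generated by the vectors $(1,s,s^2)$, $s\in\N$. It lies in the non-negative orthant and contains $(0,0,1)$. It is contained in $K$, because $Q_{1,s,s^2}(t)=(s-t)(s-t-1)\geq0$ for integers $s,t$. Consider the cone $\mathcal C=\mathcal M^{2n}\times\R^+\times\R^+$, where $\R^+=[0,\infty)$, and the subspace
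\[ \mathcal L=\{(Gu'+h'b,\ h'\rho-\eta\cdot u',\ h') : u'\in\R^{2n},\ h'\in\R\}. \]
They meet only at the origin. Indeed, a common point with $h'>0$ contradicts Lemma~\ref{lem:penalty} applied to $u'/h'$. If $h'=0$, the same lemma applied to $\bar u+u'$ gives $u'=0$.

The points of $\mathcal C$ with coordinate sum $1$ thus form a compact convex set disjoint from $\mathcal L$. By separation, some linear functional $(y,\lambda,\lambda')$ vanishes on $\mathcal L$ and is positive on $\mathcal C\setminus\{0\}$. Positivity gives $y_j\succ0$ for all $j$, and $\lambda,\lambda'>0$. Scale so that $\lambda=1$. Vanishing on $\mathcal L$ then means $G^Ty=\eta$ and $-b\cdot y=\rho+\lambda'>\rho$.
\end{proof}

We now pass to degree $d$. In a \emph{$d$-system}, some of the real unknowns are designated as the values $\pi_j(0),\ldots,\pi_j(d)$ of polynomials $\pi_1,\ldots,\pi_k$ of degree at most $d$. The system consists of strict homogeneous rational linear inequalities and of the conditions
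\begin{equation}
\label{eq:inf}
\inf_{t\in\N}\pi_j(t)>0,\qquad 1\leq j\leq k.
\end{equation}

\begin{lemma}
\label{lem:dsystem}
Solvability of $d$-systems is PSPACE-hard.
\end{lemma}

\begin{proof}
In a quadratic system, replace each condition $q\succ0$ by a new polynomial $\pi$ subject to (\ref{eq:inf}). Require each of its $d+1$ coefficients to be smaller than the corresponding coefficient of $(t+1)^{d-2}q(t)$. By interpolation these are linear inequalities in the unknowns.

The new conditions imply $q(t)>0$ on $\N$. They also imply $q_2>0$, since (\ref{eq:inf}) makes the coefficient of $t^d$ in $\pi$ non-negative. Conversely, if $q\succ0$, then $q(t)\geq2\delta(t+1)^2$ on $\N$ for some $\delta>0$, and we may take $\pi(t)=(t+1)^{d-2}q(t)-\delta(t+1)^d$.
\end{proof}

Linear inequalities are expressed by identities like the one in Example~\ref{ex:first}. Let $\theta=2^{-d}$. An \emph{elementary inequality} has the form $u<\theta v+(1-\theta)w$ or $u>\theta v+(1-\theta)w$, where each of $u,v,w$ is an unknown or $0$.

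\begin{lemma}
\label{lem:elementary}
\emph{(i)} A finite set of strict homogeneous rational linear inequalities can be transformed in polynomial time into a set of elementary inequalities with additional unknowns, whose solutions project exactly onto the original solutions.

\emph{(ii)} The inequality $u<\theta v+(1-\theta)w$ holds if and only if some polynomial $g$ of degree at most $d$ satisfies
\[ g(0)<v,\qquad g(i)<w\ \text{ for even } i\in[2,d+1],\qquad g(i)>u\ \text{ for odd } i\in[1,d+1]. \]
The same is true with all inequality signs reversed.
\end{lemma}

\begin{proof}
(i) The inequality $s<u+v$ holds if and only if there are $a,b,c,e$ with
\[ a<(1-\theta)u,\quad b<\theta v,\quad e<\theta a+(1-\theta)b,\quad c>\theta s,\quad e>(1-\theta)c. \]
These are elementary, and reversing them expresses $s>u+v$. Write a given inequality as $\ell>\ell'$, where $\ell$ and $\ell'$ have coefficients in $\N$. Both forms can be computed from the unknowns and $0$ by polynomially many additions. Introduce an unknown $s$ for each addition $u+v$. Require $s<u+v$ in the computation of $\ell$, and $s>u+v$ in that of $\ell'$. The final results satisfy $l\leq\ell$ and $l'\geq\ell'$, and can be arbitrarily close to these bounds. It remains to require $l>\theta l'+(1-\theta)l'$.

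(ii) Numbers $g(0),\ldots,g(d+1)$ are the values of a polynomial of degree at most $d$ exactly when
\[ \sum_{i\text{ even}}\binom{d+1}{i}g(i)=\sum_{i\text{ odd}}\binom{d+1}{i}g(i). \]
The binomial coefficients on each side add up to $2^d$, so the existence of $g$ implies the inequality. Conversely, let $2\delta=\theta v+(1-\theta)w-u>0$, and take the values $v-\delta$, $w-\delta$ and $u+\delta$, respectively. The reversed statement follows by changing signs.
\end{proof}

\begin{theorem}
\label{thm:monadic}
For every fixed $d\geq2$, $d$-recurrence of monadic CLP($\N$) programs is PSPACE-hard. This holds for programs whose rules have the forms $p(i)\leftarrow q(j)$, with constants $i,j\leq d+1$, and $p(x)\leftarrow q(0)$, and whose call chains have length at most $3$.
\end{theorem}

\begin{proof}
Take a $d$-system, and make its linear inequalities elementary by Lemma~\ref{lem:elementary}(i). We represent $0$ by the atom $[0]=o(0)$, the unknown $\pi_j(i)$ by $[\pi_j(i)]=p_j(i)$, and any other unknown $\xi$ by $[\xi]=r_\xi(0)$. For each inequality $u<\theta v+(1-\theta)w$ we take a fresh predicate $g$ and the rules
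\begin{equation}
\label{eq:gadget}
[v]\leftarrow g(0),\qquad [w]\leftarrow g(i)\ \ (i\text{ even}),\qquad g(i)\leftarrow[u]\ \ (i\text{ odd}),
\end{equation}
where $1\leq i\leq d+1$. For an inequality with $>$ we reverse the arrows. Finally we add $p_j(x)\leftarrow o(0)$ for each $j$.

Suppose the program is recurrent with respect to a level mapping of degree $d$. Give each unknown $\xi$ the value $|[\xi]|-|o(0)|$. The elementary inequalities hold by Lemma~\ref{lem:elementary}(ii), applied to $f_g-|o(0)|$. The polynomials $\pi_j$ and $f_{p_j}-|o(0)|$ agree at $d+1$ points and so are equal. Hence $\pi_j\geq1$ on $\N$.

Conversely, given a solution, put $f_o=0$, $f_{r_\xi}=\xi$ and $f_{p_j}=\pi_j$, and take each $f_g$ from Lemma~\ref{lem:elementary}(ii). By (\ref{eq:inf}), there is an $\varepsilon>0$ such that every ground instance decreases the level by at least $\varepsilon$. Only finitely many ground atoms occur in bodies. Dividing by $\varepsilon$ and adding a large constant therefore proves $d$-recurrence.

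Each atom $g(i)$ occurs in at most one ground instance, so it can only begin or end a call chain. The only calls between other atoms go from some $p_j(t)$ to $o(0)$. Hence call chains have length at most $3$.
\end{proof}

A direct consequence concerns the affine level mappings of Mesnard and Serebrenik.

\begin{corollary}
If the convex constraint $y\geq x^2$ is added to the constraint language, then $1$-recurrence over $\N$ is PSPACE-hard for binary programs with predicates of arity two.
\end{corollary}

\begin{proof}
Take the program of Theorem~\ref{thm:monadic} for $d=2$. Replace each ground atom $p(i)$ by $p(i,i^2)$, and each rule $p_j(x)\leftarrow o(0)$ by $p_j(x,y)\leftarrow y\geq x^2,\ o(0,0)$. Affine levels $c+bx+ay$ for the new program give quadratic levels $c+bx+ax^2$ for the old one. The converse holds too: each $f_{p_j}$ is bounded below on $\N$, so its coefficient $a$ is non-negative.
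\end{proof}

Next we trade the number of rules for arity. A single linear constraint can select among finitely many cases, but all cases then share the same unbounded directions. We arrange that moving in these directions is harmless for the rules (\ref{eq:gadget}).

\begin{theorem}
\label{thm:onerule}
For every fixed $d\geq2$, $d$-recurrence is PSPACE-hard for CLP($\N$) programs consisting of one binary rule with a quantifier-free constraint and a predicate of unrestricted arity. This holds even if all call chains have length at most $4$.
\end{theorem}

\begin{proof}
Take a $d$-system. For each $j$ introduce a polynomial $R_j(x,z)$ of degree at most $d$ with $R_j(0,0)=0$. Its values at the points $(a,b)\in\N^2$ with $0<a+b\leq d$ are arbitrary and determine it. Take these values as new unknowns, and replace $\pi_j(t)$ everywhere by $R_j(t,d+1)$. Then make the linear inequalities elementary.

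We use a space with coordinates $x_j,z_j$ for each $j$, a coordinate $r_\xi$ for each unknown $\xi$ that is not a value of some $R_j$, and coordinates $a_g,b_g$ for each elementary inequality. Atoms are now represented by points, whose unmentioned coordinates are zero:
\begin{itemize}
\item $[0]$ is the origin, and $[\xi]$ has $r_\xi=1$;
\item $[R_j(a,b)]$ has $(x_j,z_j)=(a,b)$;
\item $g(i)$ has $(a_g,b_g)=(1,i)$.
\end{itemize}
Each of the rules (\ref{eq:gadget}), or of their reversals, gives an \emph{ordinary arc} from its head to its body. For each $j$ we add a \emph{special arc} from the point with $z_j=d+1$ to the origin. Let the arc $e$ go from $\sigma_e$ to $\tau_e$, and let $\tilde s$ have one component per arc. The rule is
\[ p(\tilde w,\tilde s)\leftarrow\ \sum_e(s_e+s_e')=1,\quad \tilde w\sqsupseteq\sum_e s'_e\sigma_e,\quad \tilde w'=\sum_e s_e\tau_e,\quad p(\tilde w',\tilde s'), \]
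where $\sqsupseteq$ means $\geq$ in the coordinates $x_1,\ldots,x_k$ and $=$ in all others. Its ground instances are
\[ p(\sigma_e+\nu,0)\leftarrow p(0,1_e)\qquad\text{and}\qquad p(\nu,1_e)\leftarrow p(\tau_e,0). \]
Here $1_e$ is a unit vector, and $\nu$ is any vector of natural numbers supported on $x_1,\ldots,x_k$.

Suppose $f$ proves $d$-recurrence, and put $F(\tilde w)=f(\tilde w,0)-f(0,0)$. Then $F(\sigma_e+\nu)\geq F(\tau_e)+2$ for all $e$ and $\nu$. Give each unknown the value of $F$ at its point. For each $g$, the value of $F$ at the point $g(i)$ is a polynomial in $i$ of degree at most $d$, so the elementary inequalities hold by Lemma~\ref{lem:elementary}(ii). The restriction of $F$ to the $(x_j,z_j)$-plane is $R_j$, so the special arcs give $R_j(t,d+1)\geq2$ on $\N$. Thus the $d$-system is solvable.

Conversely, take a solution of the original $d$-system. Let $C$ bound the absolute values of the coefficients of all $\pi_j$, and put
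\[ R_j(x,z)=\pi_j(x)-\pi_j(0)+\frac{\pi_j(0)\,z}{d+1}+C(d+1-z)(x+\cdots+x^{d-1}). \]
Then $R_j$ has degree at most $d$, $R_j(0,0)=0$ and $R_j(x,d+1)=\pi_j(x)$. For $z\leq d$ the coefficients of $x,\ldots,x^d$ are non-negative, the last one by (\ref{eq:inf}). So for these $z$ the polynomial $R_j$ is non-decreasing in $x\geq0$. Choose the additional unknowns and the polynomials $g$ by Lemma~\ref{lem:elementary}, and let
\[ F=\sum_jR_j(x_j,z_j)+\sum_\xi\xi\,r_\xi+\sum_g\big(g(b_g)-g(0)+g(0)\,a_g\big). \]
This polynomial takes the intended value at each of the points listed above. For an ordinary arc, $F(\sigma_e+\nu)\geq F(\sigma_e)>F(\tau_e)$. For the $j$th special arc, $F(\sigma_e+\nu)\geq\inf_\N\pi_j>0=F(\tau_e)$. So some $\varepsilon>0$ satisfies $F(\sigma_e+\nu)\geq F(\tau_e)+2\varepsilon$ for all $e$ and $\nu$. Since $F(\nu)\geq F(0)=0$, the polynomial
\[ F(\tilde w)+\sum_e\big(F(\tau_e)+\varepsilon\big)s_e \]
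decreases by at least $\varepsilon$ on every ground instance. There are finitely many body atoms, so we can scale and shift as before.

Finally, no arc can precede a special arc in a call chain. An ordinary arc has an endpoint $g(i)$, at which it cannot be joined to another arc. So a call chain involves at most two arcs and has length at most $4$.
\end{proof}

The usual definition of a ranking function for a loop requires non-negativity only on states that have a successor. Our rule has finitely many body atoms, so the two definitions agree on it up to an additive constant. Constraining all variables to be non-negative, we conclude that the existence of a ranking function of degree at most $d$ for a single-path linear-constraint loop over $\mathbb Z$ is PSPACE-hard for each $d\geq2$.

\subsection{A matching upper bound}

Let $P$ be a monadic program of size $n$. Its rules may have several body atoms and existentially quantified variables. A level mapping of degree $d$ is a vector $\mu\in\R^m$ of coefficients, where $m$ is $d+1$ times the number of predicates. We call $\mu$ \emph{valid} if $P$ is recurrent with respect to it.

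A \emph{block} is a triple $(U,V,\Omega)$. Here $U$ and $V$ are univariate polynomials of degree at most $d$ whose coefficients are integer affine forms in $\mu$, and $\Omega\subseteq(\R^+)^2$ is a convex cone generated by two vectors of $\N^2$. A \emph{rounding} of a point is obtained by rounding each coordinate up or down. We say that $\mu$ satisfies the block \emph{weakly} if $U(i)\geq V(j)$ for all integer points $(i,j)$ of $\Omega$, and \emph{strongly} if this holds for all roundings $(i,j)$ of points of $\Omega$.

\begin{lemma}
\label{lem:blocks}
One can enumerate in polynomial space a finite family of blocks, each of polynomial size, such that every valid $\mu$ satisfies all of them strongly, and every $\mu$ that satisfies all of them weakly is valid.
\end{lemma}

\begin{proof}
Fix a rule with head $p(x)$ and a body atom $q(y)$. Let $S\subseteq\N^2$ be the set of values of $(x,y)$ in its ground instances. Validity asks that $\varphi(x)\geq\psi(y)$ on $S$, for $(\varphi,\psi)=(f_p,f_q+1)$ and for $(\varphi,\psi)=(0,-f_q)$. We treat each such requirement separately.

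The set $S$ is a projection of a set $\{w\in\N^l:Aw\geq a\}$. Each of its solutions $w$ can be written as $w_0+\sum_{i=1}^l n_iw_i$ with $n_i\in\N$, where $w_0\in\N^l$ is a solution, the other $w_i\in\N^l$ satisfy $Aw_i\geq0$, and all these vectors have polynomial size. To see this, write $w$ as a convex combination of vertices plus a non-negative combination of at most $l$ integral extreme rays, and split off the integer parts of the multipliers (Schrijver 1986, Chapters 16 and 17).

Let $r_i\in\N^2$ be the projection of $w_i$, for $1\leq i\leq l$. If the $r_i$ span the plane, let $r,r'$ be two of them that generate the same cone as all of them, and let $D=|\det(r,r')|$. If they span a line, let $r$ be a non-zero one, let $r'=0$, and let $D$ be a non-zero entry of $r$. If they all vanish, let $r=r'=0$ and $D=1$. In each case $Dr_i\in\N r+\N r'$. So the projection of $w$ lies in $b+\N r+\N r'$, where $b$ is the projection of $w_0+\sum_i(n_i\bmod D)w_i$.

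It follows that $S$ is a union of sets $b+\N r+\N r'$ of polynomial description size, with $r'=0$ or with $r,r'$ linearly independent. We can enumerate such a family by running through all triples of suitably bounded size that consist of a solution and two homogeneous solutions.

For a ray $b+\N r$ we take the block
\[ U(t)=\varphi(b_1+tr_1)-\psi(b_2+tr_2),\qquad V=0,\qquad \Omega=\R^+\times\{0\}, \]
where subscripts now denote coordinates. Weak and strong satisfaction both state the requirement on the ray.

Now let $r,r'$ be independent, let $D=|\det(r,r')|$, and let $B$ be the sum of their four entries. The points $b+sr+tr'$ with $s<B$ or $t<B$ lie on $2B$ rays, treated as above. For each point $(x_0,y_0)=b+s_0r+t_0r'$ with integers $B\leq s_0,t_0<B+D$, we take the block
\[ U(i)=\varphi(x_0+Di),\qquad V(j)=\psi(y_0+Dj),\qquad \Omega=\R^+r+\R^+r'. \]
Weak satisfaction of these blocks gives the requirement at all points with $s,t\geq B$. If $(i,j)$ is a rounding of a point of $\Omega$, Cramer's rule gives $D(i,j)=sr+tr'$ with integers $s,t\geq-B$. Then $(x_0+Di,y_0+Dj)\in S$. So every valid $\mu$ satisfies these blocks strongly.
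\end{proof}

\begin{theorem}
\label{thm:upper}
For every fixed $d\geq2$, $d$-recurrence of monadic CLP($\N$) programs is decidable in polynomial space, and is therefore PSPACE-complete.
\end{theorem}

\begin{proof}
We give a polynomial-space test for tuples of $m+1$ blocks. It accepts if some $\mu$ satisfies them all strongly, and it accepts only if some $\mu$ satisfies them all weakly. Weak satisfaction of a block is a convex condition on $\mu$. So, by Lemma~\ref{lem:blocks} and Helly's theorem, $P$ is $d$-recurrent if and only if every tuple from the family passes the test.

\smallskip\noindent\emph{Replacing integers by reals.}
Fix a tuple. For a finite set $T\subset\N$ put
\[ \R_T=\R^+\setminus\bigcup_{z\in T}(z,z+1). \]
Let $\Gamma(T)$ be the sentence stating that, for some $\mu$, every block of the tuple has $U(x)\geq V(y)$ at all real points $(x,y)\in\Omega\cap\R_T^2$. Since $\N\subseteq\R_T$, such a $\mu$ satisfies the blocks weakly. The test searches for a set $T$ that makes $\Gamma(T)$ true.

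Suppose $\mu^*$ satisfies the blocks strongly. Call $z\in\N$ \emph{critical} if, at $\mu^*$, one of the $2(m+1)$ polynomials $U,V$ is not monotone on $[z,z+1]$. Counting roots of derivatives shows that there are at most $2(m+1)d$ critical numbers. At $\mu^*$ we have, for each block:
\begin{quote}
$(*)$ If $(x,y)\in\Omega$ and $U(x)<V(y)$, then $x$ or $y$ lies in $(z,z+1)$ for a critical $z$.
\end{quote}
Otherwise some rounding $(i,j)$ would have $U(i)\leq U(x)<V(y)\leq V(j)$.

\smallskip\noindent\emph{Locating a critical number.}
Suppose $\Gamma(T)$ is false. A \emph{sample} consists of $m+1$ points of $\Omega\cap\R_T^2$ for each block. It is a vector with $2(m+1)^2$ non-negative coordinates. It \emph{refutes} $\mu$ if one of its points violates the inequality of its block. For $\rho>0$, let $W_\rho$ be the set of samples that refute every $\mu\in[-\rho,\rho]^m$.

Each point of $\Omega\cap\R_T^2$ cuts out a compact convex subset of this cube. Taken over all blocks, these subsets have empty intersection. By Helly's theorem, some $m+1$ of them do. Padding with the origin, we see that $W_\rho\neq\emptyset$.

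Let $\iota$ apply the map $x\mapsto1/(1+x)$ to each coordinate. The sets $W_\rho$ decrease as $\rho$ grows, so
\[ W=\bigcap_{\rho>0}\overline{\iota(W_\rho)} \]
is non-empty and compact. Let $\omega$ be its lexicographically least point, and put
\[ \Xi(T)=\{1/\omega_i-1:\omega_i>0\}. \]
This finite set is defined without reference to $\mu^*$.

We claim that $\Xi(T)$ meets $[z,z+1]$ for some critical $z\notin T$. Choose $\rho$ with $\mu^*\in[-\rho,\rho]^m$, and a sequence of samples in $W_\rho$ whose images under $\iota$ converge to $\omega$. Each sample refutes $\mu^*$. By $(*)$, it has a coordinate in $(z,z+1)$ for some critical $z$, and $z\notin T$ because that coordinate lies in $\R_T$. The same position and the same $z$ occur infinitely often. Passing to the limit proves the claim.

\smallskip\noindent\emph{The test.}
Start with $T=\emptyset$. If $\Gamma(T)$ holds, accept. Otherwise compute a list of natural numbers containing every $z$ for which $[z,z+1]$ meets $\Xi(T)$. Choose one entry, add it to $T$, and repeat. Try all sequences of at most $2(m+1)d$ choices, and reject if none leads to acceptance. If $\mu^*$ exists, then by the claim a new critical number can be chosen as long as $\Gamma(T)$ is false. So the test accepts.

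\smallskip\noindent\emph{Space.}
Membership of a point $\omega'$ in $W$ is expressed by: for all $\rho,\varepsilon>0$ there is a sample whose image under $\iota$ is within $\varepsilon$ of $\omega'$ and which refutes all $\mu\in[-\rho,\rho]^m$. Hence $\Gamma(T)$ and $\Xi(T)$ are given by formulas with a constant number of alternations and polynomially many variables and atoms, of degree at most $d+1$. Let $L$ bound the bit length of their coefficients, which include the elements of $T$.

Quantifier elimination decides $\Gamma(T)$ and describes $\Xi(T)$ by signs of univariate polynomials. Since $\Xi(T)$ is finite, each of its elements is a root of a non-zero polynomial in this description. Approximate all roots within $1/2$, and list the natural numbers within distance $2$ of an approximation. The list has $2^{n^{O(1)}}$ entries of at most $L\cdot2^{n^{O(1)}}$ bits. By the results recalled in Section~\ref{sec:prelim}, each of its bits is computable in space $(n+\log L)^{O(1)}$, given access to the bits of $T$.

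There are polynomially many rounds, and each adds at most a fixed polynomial in $n$ to $\log L$. So $\log L$ remains polynomial. We do not store the elements of $T$. We store their positions in the successive lists and recompute their bits on demand. This recursion has polynomial depth and uses polynomial space at each level.

Hardness is given by Theorem~\ref{thm:monadic}.
\end{proof}

\section{Related Works}
\label{sec:related}

The synthesis of affine level mappings by linear programming was developed by Sohn and Van Gelder (1991), Podelski and Rybalchenko (2004), and Mesnard and Serebrenik (2008), among others. Ben-Amram et al.\ (2025) survey the area.

The closest result to ours is the coNP-completeness of the affine problem for integer loops (Ben-Amram and Genaim 2014). Their reduction produces loops that either have an affine ranking function or do not terminate, so it gives coNP-hardness for every degree. We know of no stronger earlier lower bound for degrees $2$ and $3$, and of no earlier decision procedure for the monadic problem of Theorem~\ref{thm:upper}. Their hardness comes from integer feasibility in many variables, whereas each rule in Theorem~\ref{thm:monadic} has at most one variable that is not fixed to a constant.

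Higher lower bounds are known for other questions about loops. Ben-Amram (2014) obtained them for affine ranking functions that need only be valid on the states reachable from a precondition. Termination of single-path integer loops has recently been shown undecidable (arXiv:2612.41275). These results concern long executions, which our instances do not have.

For polynomial ranking functions, Cousot (2005) uses Lagrangian relaxation and semidefinite programming. Neumann et al.\ (2020) prove that they exist for terminating real loops with a continuous semi-algebraic update and a compact semi-algebraic guard. Zhu and Kincaid (2024) obtain a synthesis procedure that is complete relative to a weak theory of arithmetic. Over $\R$, $d$-recurrence for fixed $d$ is an existential--universal sentence of polynomial size, and a recent preprint (OpenAI 2026) places such sentences in the counting hierarchy. Given that result, our lower bounds cannot be transferred to $\R$ unless the counting hierarchy equals PSPACE.

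Several ingredients of our reduction come from elsewhere. Lemma~\ref{lem:circuit} follows Bertoni et al.\ (1985), with quantifiers arithmetised as in Shamir (1992). The inequalities defining $K$ are the Percus--Yamada conditions on the first two moments of a measure on $\N$; see Infusino et al.\ (2017). The idea of comparing two circuits by joining a convex program for one with the dual program for the other is due to Tarasov and Vyalyi (2008). They used it to reduce the comparison of arithmetic circuits to semidefinite feasibility. Our additions are that positivity on $\N$ supplies integer division while keeping the problem convex, the penalty of Lemma~\ref{lem:penalty} for the resulting non-monotone gates, and the encoding by rules.

\section{Conclusion}

We have shown that over $\N$, with linear constraints, the step from affine to quadratic level mappings makes recurrence PSPACE-hard. This holds for monadic programs and for one binary rule of unrestricted arity, and it persists for every higher fixed degree. For monadic programs we have given a decision procedure that matches the bound. For larger arities we have proved no upper bound. In particular, we leave open whether $2$-recurrence of arbitrary CLP($\N$) programs is decidable.

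\section*{References}
\begin{small}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Ben-Amram, A.~M. 2014. The hardness of finding linear ranking functions for lasso programs. arXiv:1408.5955.
\item Ben-Amram, A.~M. and Genaim, S. 2014. Ranking functions for linear-constraint loops. \emph{Journal of the ACM} 61(4).
\item Ben-Amram, A.~M., Genaim, S., Ouaknine, J. and Worrell, J. 2025. Termination analysis of linear-constraint programs. arXiv:2509.06752.
\item Bertoni, A., Mauri, G. and Sabadini, N. 1985. Simulations among classes of random access machines and equivalence among numbers succinctly represented. \emph{Annals of Discrete Mathematics} 25.
\item Bezem, M. 1993. Strong termination of logic programs. \emph{Journal of Logic Programming} 15.
\item Borodin, A. 1977. On relating time and space to size and depth. \emph{SIAM Journal on Computing} 6(4).
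\item Cousot, P. 2005. Proving program invariance and termination by parametric abstraction, Lagrangian relaxation and semidefinite programming. In \emph{Proc.\ VMCAI}.
\item Fortune, S. and Wyllie, J. 1978. Parallelism in random access machines. In \emph{Proc.\ STOC}.
\item Infusino, M., Kuna, T., Lebowitz, J.~L. and Speer, E.~R. 2017. The truncated moment problem on $\N_0$. \emph{Journal of Mathematical Analysis and Applications} 452. arXiv:1504.02989.
\item Mesnard, F. and Serebrenik, A. 2008. Recurrence with affine level mappings is P-time decidable for CLP($\R$). \emph{Theory and Practice of Logic Programming} 8(1), 111--119.
\item Neff, C.~A. 1994. Specified precision polynomial root isolation is in NC. \emph{Journal of Computer and System Sciences} 48(3).
\item Neumann, E., Ouaknine, J. and Worrell, J. 2020. On ranking function synthesis and termination for polynomial programs. In \emph{Proc.\ CONCUR}, LIPIcs 171.
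\item OpenAI. 2026. Existential--universal real sentences in the counting hierarchy. Preprint, github.com/openai/math.
\item Podelski, A. and Rybalchenko, A. 2004. A complete method for the synthesis of linear ranking functions. In \emph{Proc.\ VMCAI}, LNCS 2937, 239--251.
\item Renegar, J. 1992. On the computational complexity and geometry of the first-order theory of the reals, Parts I--III. \emph{Journal of Symbolic Computation} 13(3).
\item Schrijver, A. 1986. \emph{Theory of Linear and Integer Programming}. Wiley.
\item Shamir, A. 1992. IP = PSPACE. \emph{Journal of the ACM} 39(4).
\item Sohn, K. and Van Gelder, A. 1991. Termination detection in logic programs using argument sizes. In \emph{Proc.\ PODS}, 216--226.
\item Stockmeyer, L.~J. and Meyer, A.~R. 1973. Word problems requiring exponential time. In \emph{Proc.\ STOC}.
\item Tarasov, S.~P. and Vyalyi, M.~N. 2008. Semidefinite programming and arithmetic circuit evaluation. \emph{Discrete Applied Mathematics} 156(11). arXiv:cs/0512035.
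\item \emph{Termination is undecidable for linear constraint loops over the integers}. 2027. Preprint, arXiv:2612.41275.
\item Zhu, S. and Kincaid, Z. 2024. Breaking the mold: nonlinear ranking function synthesis without templates. In \emph{Proc.\ CAV}. arXiv:2409.18063.
\end{list}
\end{small}

\end{document}
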